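# The Price of Temporal Dependence in Learning Matrix-Valued Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary $p\times q$ Gaussian time series with Kronecker-separable covariance is observed at $n$ time points. We determine how much information it carries about its row conditional independence graph when nothing is assumed about the column-temporal factor except nonsingularity. There is no mixing condition, no spectral smoothness and no eigenvalue bound. The effective sample size is $n\min\{p,q\}$, up to logarithmic factors. If $n$ and $p/q$ are at least polylogarithmic, dependence costs nothing: a polynomial-time algorithm turns the data into a weighted sample covariance of $(1-\delta)nq$ effectively independent vectors, and the graph is recovered at the optimal sample size for independent data. If $q>p$, no method can benefit from the extra columns. The algorithm is a damped flip-flop iteration on block Hankel data matrices. It whitens any $q$-variate stationary Gaussian process or random field from $q$ times polylogarithmically many paths. We also show that a Hankel determinant gives root-$n$ estimates of variance ratios from only two rows, uniformly over all covariances.

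## I. INTRODUCTION

Matrix graphical models describe a $p\times q$ random matrix by two graphs, one on its rows and one on its columns [3], [4]. Tugnait [1] extended them to a stationary Gaussian sequence $Z(t)\in\mathbb R^{p\times q}$ with

$$E\{\mathrm{vec}Z(t+\tau)\,\mathrm{vec}Z(t)^\top\}=\Psi(\tau)\otimes\Sigma. \tag{1}$$

The row graph is the support of $\Omega=\Sigma^{-1}$. The column graph is the support of the inverse of the power spectral density (PSD) $\bar S(f)$ of $\Psi(\cdot)$, as in [2]. In the air-quality example of [1], the row graph links the monitoring sites.

The analysis in [1] estimates $\Omega$ at the rate for $nq$ independent vectors. It requires summable autocovariances, a PSD that is constant on frequency windows, and eigenvalues of the PSD bounded above and below. It also treats the Fourier coefficients as independent and starts near the truth. Thus the temporal dependence is mild by assumption. Long memory, nearly periodic components, roots near the unit circle and nearly collinear features are all excluded.

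Our objective is to find the price of dependence without these restrictions. If $\Psi(\cdot)$ were known, whitening would produce $nq$ independent vectors. But $\Psi(\cdot)$ has about $nq^2$ free parameters on the observation window, and a whitening filter can be arbitrarily sensitive to them.

### A. Related Work

For independent matrices, Franks, Oliveira, Ramachandran and Walter [5] removed all eigenvalue assumptions; see [6] for recent progress on tensors. They showed that the effective sample size for an unstructured row factor is $n\min\{q,np\}$, up to logarithms.

For dependent vectors, Shu and Nan [7] allow long memory and do not assume separability. Their rates deteriorate with the dependence, to $n^{-\alpha}\ln p$ for autocorrelations of order $|\tau|^{-\alpha}$ with $\alpha<1/2$. Recent work such as [11], [12] estimates the inverse PSD itself, which requires it to be regular.

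Data-driven whitening in the separable model has been analyzed for $q=1$. Ref. [8] assumes summable autocovariances. The closest result is that of Tian and Yao [9], who treat a PSD that is bounded below and has one regularly varying pole. Estimates of a general Toeplitz covariance [10] have additive error in operator norm, which does not suffice to whiten an ill-conditioned process.

The flip-flop iteration is a form of operator scaling [13]. Its statistical guarantees rest on a spectral gap [5], [14], [15]. We have no such gap here, and our analysis does not use one.

We borrow several ideas:

- Exponentials give rank-one Hankel matrices, as in the matrix pencil method [16].
- Lemma 2 is a form of the reduction criterion for separable quantum states [17].
- Damping a scaling iteration makes it contract in Thompson's metric, as in [18].
- The rounds are inspired by recursive preconditioning [19] and by cost scaling for matchings [20].
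- The initialization is analyzed with an exchange graph, in the spirit of [21].
- The edge selector is a forward-backward search [22], [23].
- The lower bound combines a Fano argument as in [24] with a temporal version of the uninformative-columns phenomenon of [5].

### B. Our Contributions, Outline and Notation

Let $\kappa$ bound the nonzero partial correlations of $\Sigma$ from below. When $n$ and $p$ are at least polylogarithmic in $nq$, we prove that for recovery of the row graph under arbitrary stationary dependence,

$$n\min\Big\{q,\frac{p}{\ln^7(nq)}\Big\}\ge\frac{C\ln p}{\kappa^2}\ \text{ is sufficient},\qquad n\min\{q,p\}\ge\frac{c\ln p}{\kappa^2}\ \text{ is necessary}.$$

These are Theorems 4 and 5. The main tool is a whitening theorem with no dependence on any condition number (Theorem 2), which reduces the problem to independent data (Theorem 3). Theorem 1 covers small $p$ by a different argument.

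Sec. II gives the model, Sec. III the Hankel matrices and Sec. IV the algorithm. The results are stated in Sec. V and proved in four appendices.

*Notation.* The superscript $H$ denotes conjugate transpose, and $\iota=\sqrt{-1}$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, the order on Hermitian matrices is $\preceq$, and $e_i$ is a coordinate vector. The letters $c,C$ denote positive absolute constants that may change between occurrences. Constants that depend on the parameter $K$ below are identified as such.

## II. SYSTEM MODEL

Let $Z(t)$ be zero-mean, Gaussian and satisfy (1). Put $N=nq$ and $X=[Z(0)\ \cdots\ Z(n-1)]\in\mathbb R^{p\times N}$. Then $\mathrm{vec}X\sim\mathcal N(0,T\otimes\Sigma)$, where $T$ is block Toeplitz with blocks $\Psi(s-t)$. A *path* is a row of $X$ or a linear combination of rows. We write it as $x=(x(0),\dots,x(n-1))\in\mathbb R^N$ with $x(t)\in\mathbb R^q$.

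- **(A1)** $T\succ0$ and $\Sigma\succ0$.
- **(A2)** The condition number of $\Sigma$ is at most $K$.
- **(A3)** If $i\ne j$ and $\Omega_{ij}\ne0$, then $|\Omega_{ij}|\ge\kappa\sqrt{\Omega_{ii}\Omega_{jj}}$, where $0<\kappa\le1$.

Only (A1) concerns $\Psi(\cdot)$. The process need not be ergodic or have a PSD. No bound on the degree of the graph is assumed.

The column graph is not identifiable in this generality. The PSDs $I$ and $I+\frac12\cos(2\pi nf)(e_1e_2^\top+e_2e_1^\top)$ have different graphs and the same $T$. We therefore study the row graph.

## III. HANKEL DATA MATRICES

We use two Hankel arrangements of the data.

The first uses only the first column of $Z(t)$. With $n_1=\lceil n/2\rceil$ and $v\in\mathbb R^p$, define

$$D(v)=\Big|\det\big[v^\top Z(s+t)e_1\big]_{0\le s,t<n_1}\Big|^{2/n_1}. \tag{2}$$

The second uses all columns. Given $\delta\in(0,1/22]$ and $n\ge2/\delta^2$, set

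$$u=\lceil1/\delta\rceil,\qquad b=\lfloor n/(u+1)\rfloor,\qquad h=uq,\qquad k=hb.$$

Then $h\le2q/\delta$ and $(1-2\delta)N\le k\le N$. For a path $x$, define the $k\times b$ matrix

$$H(x)=\big[x(s+t)\big]_{0\le s<ub,\ 0\le t<b}. \tag{3}$$

Put $G(g)=H(T^{1/2}g)$, extended linearly to $g\in\mathbb C^N$. By Lemma 1 in Appendix A, the following two properties hold. They are all that the whitening algorithm uses.

- **(H1)** There are at most $N^2$ vectors $o_j\in\mathbb C^N$ with $\sum_jo_jo_j^H=I$ such that each $G(o_j)=\alpha_j\beta_j^H$ has rank at most one.
- **(H2)** The $k\times k$ matrix $[H(x_1)\ \cdots\ H(x_h)]$ is nonsingular for some $x_1,\dots,x_h$.

We look for a whitening quadratic form of the shape $\|A^{1/2}H(x)B^{1/2}\|_F^2$, with Hermitian $A,B\succ0$.

## IV. ALGORITHM

Let $C_0$ be a sufficiently large absolute constant, and set

$$r_0=N^{C_0},\quad J=\lceil\log_2(r_0/\delta)\rceil,\quad \sigma=\frac\delta J,\quad \epsilon=\frac{\delta\sigma^2}{1320},\quad m_0=\Big\lceil\frac{C_0h\ln^2N}{\epsilon^2}\Big\rceil.$$

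Secs. IV-A and IV-B use $m=3h+Jm_0=O(h\delta^{-6}\ln^7N)$ paths in total.

### A. Initialization by a Matrix Pencil

1. From three groups of $h$ paths, form $k\times k$ matrices $P_1,P_2,P_3$ as in (H2).
2. Let $V$ be an eigenvector matrix of $P_1^{-1}P_2$, and put $F=(P_1V)^{-1}P_3V$.
3. Choose $d_1,\dots,d_k>0$ to minimize $\max_{i,j}|F_{ij}|d_j/d_i$. This is a maximum cycle mean problem [29]. Let $\Delta=\mathrm{diag}(d_i)$.
4. Put $A=(P_1V)^{-H}\Delta^{-2}(P_1V)^{-1}$. Let $B$ be the sum of the $h$ diagonal $b\times b$ blocks of $V\Delta^2V^H$.

### B. Damped Flip-Flop Optimization

Set $r=r_0$. Perform the following round $J$ times, each time with $m_0$ unused paths $x_l$.

1. Put $R=(2r+5)/\sigma$, $\eta=\sigma/(3R)$ and $H_l=A^{1/2}H(x_l)B^{1/2}$. Define
$$\hat\Phi(B')=\frac1{m_0}\sum_lH_lB'H_l^H,\qquad\hat\Phi^\dagger(A')=\frac1{m_0}\sum_lH_l^HA'H_l,$$
$$\hat{\mathsf A}(B')=\big(e^{-R}I+\hat\Phi(B')\big)^{-1},\qquad\hat{\mathsf B}(A')=\big(I+h^{-1}\hat\Phi^\dagger(A')\big)^{-1/(1+\eta)}. \tag{4}$$
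2. Starting from $I_b$, apply $\hat{\mathsf B}\circ\hat{\mathsf A}$ a total of $\lceil2\eta^{-1}\ln(1/\epsilon)\rceil$ times. Call the result $\hat B$, and put $\hat A=\hat{\mathsf A}(\hat B)$.
3. Update $A\leftarrow A^{1/2}\hat AA^{1/2}$, $B\leftarrow B^{1/2}\hat BB^{1/2}$ and $r\leftarrow(r+\delta)/2$.

The output is the real symmetric matrix $M\succeq0$ defined by

$$x^\top Mx=e^{-\delta}\|A^{1/2}H(x)B^{1/2}\|_F^2. \tag{5}$$

### C. The Whitened Covariance

Choose a pilot set $\mathcal P$ of

$$m_1=\lceil C_0Km/\delta^2\rceil=O(Kq\,\delta^{-9}\ln^7N)$$

rows, and let $\mathcal Q$ be its complement. Draw an $m_1\times m$ standard Gaussian matrix $\Theta$, and compute $M$ from the $m$ rows of $\Theta^\top X_{\mathcal P}$. Let $\Pi$ be the orthogonal projector onto the null space of $X_{\mathcal P}M^{1/2}$. Return

$$\hat S=X_{\mathcal Q}M^{1/2}\,\Pi\,M^{1/2}X_{\mathcal Q}^\top. \tag{6}$$

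### D. Edge Selection

Take $\delta=1/22$ and compute (6) for three disjoint pilot sets. For each of them and each $i\in\mathcal Q$, define

$$\mathrm{RSS}(\mathcal S)=\min_\beta\big(\hat S_{ii}-2\hat S_{i\mathcal S}\beta+\beta^\top\hat S_{\mathcal{SS}}\beta\big),\qquad\mathcal S\subseteq\mathcal Q\setminus\{i\},$$

and put $\omega=\kappa^2\hat S_{ii}/(512K^3)$. Start from $\mathcal S=\emptyset$. As long as possible, either add an index that lowers RSS by more than $2\omega$, or delete one that raises it by less than $\omega$. Let $\hat\beta_{ij}$ be the final regression coefficients, with zeros outside $\mathcal S$.

Every pair $i<j$ avoids one of the three pilot sets. Using that set, declare an edge iff $\hat\beta_{ij}\ne0$.

The whole procedure uses polynomially many arithmetic operations, elementary function evaluations and eigendecompositions. The bound on their number does not depend on $T$.

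## V. THEORETICAL ANALYSIS

We begin with the statistic (2). It needs no condition on $n$, $p$ or $\Sigma$.

**Theorem 1.** Assume (A1). There is a number $\theta$, depending only on $T$, such that for every $v\ne0$ and $t>0$,

$$E\{\ln D(v)\}=\ln(v^\top\Sigma v)+\theta,\qquad P\big(|\ln D(v)-\ln(v^\top\Sigma v)-\theta|>t\big)\le2e^{-cn\min\{t,t^2\}}.$$

*Remark 1.* The ratio $D(v)/D(v')$ therefore estimates $v^\top\Sigma v/v'^\top\Sigma v'$ with relative error of order $n^{-1/2}$, uniformly over all $T$ and $\Sigma$. Ratios of sample variances are not even uniformly consistent, since $T$ may be nearly of rank one. □

The next two theorems gain the further factor $q$. In both, $N_0$ is an absolute constant.

**Theorem 2.** Let $N\ge N_0$ and $1/N\le\delta\le1/22$. Let $T\succ0$, and let $H:\mathbb R^N\to\mathbb R^{k\times b}$ be a linear map satisfying (H1) and (H2), with $N/2\le k=hb\le N$. Let $x_1,\dots,x_m$ be zero-mean and jointly Gaussian with $E\{x_ix_j^\top\}=[\Sigma_0]_{ij}T$, where $I\preceq\Sigma_0\preceq(1+\delta)I$. Then with probability at least $1-1/N$, the matrix (5) satisfies

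$$M\preceq T^{-1},\qquad\mathrm{tr}(MT)\ge(1-8\delta)k. \tag{7}$$

*Remark 2.* With (3), the theorem applies to every positive definite block Toeplitz matrix. No eigenvalue of $MT$ exceeds one, and their average is at least $1-10\delta$.

It also applies to a $q$-variate stationary field observed on $\{0,\dots,n-1\}^d$, with $N=qn^d$ and $\delta\le1/(4d)$. Use multi-indices $s,t$ in (3), so that $h=qu^d$. The spectral representation and Carathéodory's theorem express $T$ as a sum of at most $N^2$ terms $\psi\psi^H$ with $\psi(t)=e^{\iota2\pi f\cdot t}w$, which gives (H1). The proof of (H2) is unchanged. □

**Theorem 3.** Assume (A1), (A2), $N\ge N_0$, $m_1<p$ and $m_1\le\delta N$. With probability at least $1-2/N$ over $(X_{\mathcal P},\Theta)$, the following holds conditionally on $(X_{\mathcal P},\Theta)$:

$$\hat S=\gamma^{-1}\sum_{t=1}^N\lambda_t\xi_t\xi_t^\top,\qquad0\le\lambda_t\le1,\qquad\sum_t\lambda_t\ge(1-11\delta)N. \tag{8}$$

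Here $\gamma>0$ and the $\lambda_t$ are constants, and the $\xi_t$ are i.i.d. $\mathcal N(0,(\Omega_{\mathcal{QQ}})^{-1})$.

*Remark 3.* The weights $w_t=\lambda_t/\sum_s\lambda_s$ satisfy $\sum_t(w_t-1/N)^2\le22\delta/N$. Hence any linear functional of $\sum_tw_t\xi_t\xi_t^\top$ differs from that of the ordinary sample covariance of the $\xi_t$ by at most $\sqrt{22\delta}$ standard errors in mean square. If $\min\{n,p/q\}/\ln^7N\to\infty$ with $K$ fixed, we may let $\delta\to0$. Unknown dependence then costs nothing, even in the leading constant. □

**Theorem 4.** Assume (A1)–(A3) and $n\ge3$. There are constants $C_1,C_2$, depending only on $K$, with the following property. Put $q_*=\min\{q,\lfloor p/(C_1\ln^7N)\rfloor\}$, and suppose that

$$\min\{n,p\}\ge C_1\ln^7N,\qquad nq_*\kappa^2\ge C_2\ln p.$$

Apply Sec. IV-D to the first $q_*$ columns. With probability at least $1-6/(nq_*)-1/p$, the row graph is recovered exactly, and every computed coefficient satisfies

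$$\Big|\hat\beta_{ij}+\frac{\Omega_{ij}}{\Omega_{ii}}\Big|\le CK\sqrt{\frac{\ln p}{nq_*}}. \tag{9}$$

**Theorem 5.** Let $p\ge4$, $K\ge3$ and $\kappa\le1/2$. For all $n$ and $q$, every estimator of the row graph has worst-case error probability, over the models satisfying (1) and (A1)–(A3), at least

$$1-\frac{2n\min\{p,q\}\kappa^2+\ln2}{\ln\binom p2}. \tag{10}$$

*Remark 4.* Theorems 4 and 5 match up to a constant when $q\le p/(C_1\ln^7N)$, and up to a factor $\ln^7N$ otherwise.

The case $p<C_1\ln^7N$ follows from Theorem 1. The matrix with entries $\frac14(D(e_i+e_j)-D(e_i-e_j))$ estimates $e^\theta\Sigma$ with relative operator norm error of order $p\sqrt{\ln p/n}$. Inverting it and thresholding the partial correlations recovers the graph once $n\kappa^2$ exceeds a $K$-dependent multiple of $p^2\ln p$. In this case, that is within a polylogarithmic factor of (10). □

*Remark 5.* Independent data continue to benefit from extra columns up to $q\approx np$ [5], whereas dependent data stop at $q\approx p$. Stationarity is also essential. Apply Theorem 5 with $(1,nq)$ in place of $(n,q)$. It shows that for an unstructured $T$ the effective sample size is $O(p)$, however long the record. □

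## VI. CONCLUSIONS

Under arbitrary stationary dependence, a separable matrix time series is worth about $n\min\{p,q\}$ independent vectors for learning its row graph. Assumptions on the smoothness, memory and conditioning of the temporal spectrum are unnecessary for this task.

The results have three limitations. A logarithmic gap remains unless $p/q$ is at least of order $\ln^7N$. The proofs use Gaussianity and exact arithmetic. The constants in Sec. IV were chosen for the proofs and are too conservative for practice; we report no numerical experiments.

## APPENDIX A: TECHNICAL LEMMAS AND PROOF OF THEOREM 1

We use four known facts.

**(F1)** [25, Thm. 8] If $f\not\equiv0$ is a real polynomial of degree at most $d$ in a standard Gaussian vector, then $P(|f|\le t\|f\|_{L^2})\le Cd\,t^{1/d}$.

**(F2)** [26, Thm. 1.5] Let $\Gamma$ be a $d_1\times d_2$ complex matrix that is linear in a standard Gaussian vector. If $\|E\Gamma\Gamma^H\|\le v$ and $\|E\Gamma^H\Gamma\|\le v$, then $P(\|\Gamma\|\ge t)\le(d_1+d_2)e^{-t^2/(2v)}$.

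**(F3)** [26, Thm. 1.4] Let $Y_l$ be independent, zero-mean, Hermitian $d\times d$ matrices with $\|Y_l\|\le L$ and $\|\sum EY_l^2\|\le v$. Then $P(\|\sum Y_l\|\ge t)\le2d\exp(-t^2/(2v+2Lt/3))$.

**(F4)** Let $\xi_t$ be i.i.d. $\mathcal N(0,I_d)$, and let $0\le w_t\le1/\Lambda$ with $\sum w_t=1$. For $0<s\le1$,
$$P\Big(\Big\|\sum w_t\xi_t\xi_t^\top-I\Big\|>s\Big)\le2\cdot9^de^{-c\Lambda s^2}.$$
This is the scalar Bernstein inequality combined with a $1/4$-net [27, Secs. 2.8 and 4.4].

**Lemma 1.** Let $T\succ0$ be block Toeplitz, and let $F_t$ be the $t$th block row of $T^{1/2}$. Then $F_t=F_0U^t$ for a real orthogonal $U$. Moreover, the map (3) satisfies (H1) and (H2).

*Proof.* We have $F_sF_t^\top=\Psi(s-t)$. The rows of $(F_0,\dots,F_{n-2})$ and those of $(F_1,\dots,F_{n-1})$ thus have the same Gram matrix. Hence $F_{t+1}=F_tU$ for an orthogonal $U$.

Let $o_j$ be an orthonormal eigenbasis of $U$, with eigenvalues $z_j$. The $(s,t)$ block of $G(o_j)$ is $(z_j^sF_0o_j)z_j^t$, which gives (H1).

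For (H2), take the $uq$ unit impulses located in one of the $q$ components at one of the times $b-1,2b-1,\dots,ub-1$. Their Hankel matrices, placed side by side, form a permutation matrix. □

*Proof of Theorem 1.* Only the first column is used, so assume $q=1$. The path $X^\top v$ is distributed as $(v^\top\Sigma v)^{1/2}T^{1/2}g$ with $g\sim\mathcal N(0,I_n)$. Hence $\ln D(v)-\ln(v^\top\Sigma v)$ is distributed as $2Y/n_1$, where

$$Y=\ln|f(g)|,\qquad f(g)=\det\big[F_0U^sU^tg\big]_{0\le s,t<n_1}.$$

The polynomial $f$ is nonzero because some Hankel matrix is nonsingular. By (F1), $Y$ is integrable. Put $\theta=2E\{Y\}/n_1$.

Split $\mathbb R^n$ into orthogonal $U$-invariant subspaces of dimension at most two. Let $g_1,g_2,\dots$ be the components of $g$ in them; these are independent. All the vectors $U^tg_j$ lie in one such subspace, so $[F_0U^sU^tg_j]_{s,t}$ has rank at most two. Therefore $f$ has degree at most two in $g_j$ when the other components are fixed. For almost all values of the others, it is not identically zero.

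Let $E_j$ and $P_j$ integrate over $g_j$ alone. By (F1) and Markov's inequality,

$$P_j\big(|Y-\tfrac12\ln E_jf^2|>t\big)\le Ce^{-t/2}.$$

It follows that $E_je^{\lambda(Y-E_jY)}\le e^{C\lambda^2}$ for $|\lambda|\le c$.

We conclude with the usual martingale argument, as in [28]. The $j$th Doob increment of $Y$ is $E\{Y-E_jY\mid g_1,\dots,g_j\}$. By Jensen's inequality it obeys the same moment generating bound, given $g_1,\dots,g_{j-1}$. There are at most $n$ increments, so $Ee^{\lambda(Y-EY)}\le e^{Cn\lambda^2}$ for $|\lambda|\le c$. The Chernoff bound completes the proof. □

## APPENDIX B: PROOF OF THEOREM 2

For $g\sim\mathcal N(0,I_N)$, define $\Phi(B)=E\{G(g)BG(g)^H\}$. This depends only on $E\{gg^H\}=\sum_jo_jo_j^H$, so

$$\Phi(B)=\sum_j(\beta_j^HB\beta_j)\,\alpha_j\alpha_j^H.$$

Call a positive definite pair $(A,B)$ *admissible* if $\Phi(B)\preceq A^{-1}$.

**Lemma 2.** If $(A,B)$ is admissible, then $\|A^{1/2}G(g)B^{1/2}\|_F\le\|g\|$ for every $g$.

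*Proof.* Discard the terms with $\beta_j=0$. Let $\mathcal A$ have columns $\|B^{1/2}\beta_j\|A^{1/2}\alpha_j$, and let $\mathcal B$ have the unit columns $B^{1/2}\beta_j/\|B^{1/2}\beta_j\|$. Then $\mathcal A\mathcal A^H=A^{1/2}\Phi(B)A^{1/2}\preceq I$, and

$$A^{1/2}G(g)B^{1/2}=\mathcal A\,\mathrm{diag}(o_j^Hg)\,\mathcal B^H.$$

The squared Frobenius norm is therefore at most $\sum_j|o_j^Hg|^2\le\|g\|^2$. □

**Removing the correlation between paths.** Since $\Sigma_0\succeq I$, we may write $x_l=T^{1/2}(g_l+\mu_l)$. Here the $g_l$ are i.i.d. standard Gaussian and independent of the family $(\mu_l)$. Each $\mu_l$ is Gaussian with covariance at most $\delta I$. Except with probability $me^{-cN}$,

$$\max_l\|\mu_l\|^2\le2\delta N\le4\delta k. \tag{11}$$

We condition on $(\mu_l)$ and assume (11) throughout this appendix.

**The invariant.** Say that $(A,B)$ has property $\mathcal I(r,s)$ if both of the following hold.

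(a) The pair $(e^{-r}A,B)$ is admissible.

(b) For every $L\ge0$ and every admissible $(A',B')$ with $A'\preceq e^LA$ and $B'\preceq B$,

$$\ln\frac{\det(e^LA)}{\det A'}+h\ln\frac{\det B}{\det B'}\ge sL-(r+2)k. \tag{12}$$

Part (a) bounds the quadratic form from above, and part (b) keeps it from being too small. We show that the initialization has $\mathcal I(r_0,k)$. Each round then roughly halves $r$, with a small loss in $s$.

### 1) The initialization

**Lemma 3.** Suppose every principal minor of a $\nu\times\nu$ complex matrix $\Xi$ has modulus at most one. Then there are $d_i>0$ with $|\Xi_{ij}|d_j/d_i\le(\nu+1)!$ for all $i,j$.

*Proof.* View $|\Xi_{ij}|$ as the weight of an arc $i\to j$. We show by induction that each simple cycle of length at most $\ell$ has geometric mean weight at most $(\ell+1)!$. This is clear for $\ell=1$.

Take a cycle of length $\ell\ge2$ with mean $w>\ell!$. After a diagonal similarity, all its arcs have weight $w$. Any other entry of the corresponding principal submatrix closes a shorter cycle together with $j\le\ell-2$ of these arcs. That entry thus has modulus at most $(\ell!)^{j+1}/w^j\le\ell!$. So every singular value of the submatrix is at least $w-\ell\cdot\ell!$. Its determinant has modulus at most one, whence $w\le\ell\cdot\ell!+1\le(\ell+1)!$.

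Now divide all weights by $(\nu+1)!$. Let $d_i$ be the largest product of weights along a walk starting at $i$, counting the empty walk as one. This is finite because no cycle has product above one. Prefixing an arc to a walk gives the claimed inequality. □

**Lemma 4.** Let $f$ be a complex polynomial of degree at most $d\ge1$ in $\nu$ variables, with $|f(w)|\ge1$ for some $w\in\mathbb C^\nu$. Put $\Lambda=(\nu+1)(\|w\|+\sqrt d)$. For real standard Gaussian $g$,

$$P\big(|f(g)|\le\tfrac12(t/\Lambda)^d\big)\le Cdt.$$

*Proof.* Expand $f$ in products of monic Hermite polynomials. There are at most $(\nu+1)^d$ coefficients, each of modulus at most $\|f\|_{L^2}$. Also,
$$|\mathrm{He}_j(z)|=|E(z+\iota g_1)^j|\le(|z|+\sqrt j)^j.$$
Hence $1\le|f(w)|\le\Lambda^d\|f\|_{L^2}$. Apply (F1) to whichever of $\mathrm{Re}f$ and $\mathrm{Im}f$ has the larger norm. □

**Lemma 5.** With probability at least $1-CN^{-2}$, the pair from Sec. IV-A has property $\mathcal I(r_0,k)$.

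*Proof.* Call a quantity *tame* if it is at most $\exp(N^C)$ for an absolute $C$. For $g=(g_1,\dots,g_h)$, put $\mathcal G(g)=[G(g_1)\ \cdots\ G(g_h)]$.

*Step 1: coordinates.* The vectors $o_e=e_l\otimes o_j$, indexed by $e=(l,j)$, number at most $N^3$ and have norm at most one. Each $\mathcal G(o_e)=a_eb_e^H$ has rank at most one, and $\mathcal G(g)=\sum_e(o_e^Hg)a_eb_e^H$.

For a set $\mathcal E$ of $k$ indices, put

$$\mathrm{vol}(\mathcal E)=\big|\det[a_e]_{e\in\mathcal E}\,\det[b_e]_{e\in\mathcal E}\big|.$$

By (H2) and the Cauchy–Binet formula, some volume is positive. Label a maximizing set $\{1,\dots,k\}$. Multiply $\mathcal G$ on both sides by invertible matrices so that $a_i=b_i=e_i$ for $i\le k$. All volumes are now at most one.

For $i\le k<e$, define $\Xi_{ie}=[a_e]_i$ and $\Xi_{ei}=\overline{[b_e]_i}$. Let all other entries of $\Xi$ be zero. A principal minor vanishes unless it uses equally many indices $i\le k$ and $e>k$. In that case its modulus is the volume of the set obtained by exchanging these indices. Lemma 3 therefore applies.

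The entries of $a_eb_e^H$ for $e>k$ are $\Xi_{ie}\Xi_{ei'}$. Conjugation by $\mathrm{diag}(d_1,\dots,d_k)$ makes all of them tame and leaves each $e_ie_i^\top$ unchanged. We have found invertible matrices $Q_1,Q_2$ such that $\tilde{\mathcal G}=Q_1\mathcal GQ_2$ has two properties:

- The norm of the linear map $\tilde{\mathcal G}$ is tame.
- Every matrix $\mathrm{diag}(t_1,\dots,t_k)$ equals $\tilde{\mathcal G}(g)$ for some complex $g$ with $\|g\|\le\sum|t_i|$.

*Step 2: the pencil.* Consider the polynomial $\det\tilde{\mathcal G}(g)$ and the discriminant of $t\mapsto\det(t\tilde{\mathcal G}(g)-\tilde{\mathcal G}(g'))$. Both have degree at most $2k^2$. Both have modulus at least one where $\tilde{\mathcal G}(g)=I$ and $\tilde{\mathcal G}(g')=\mathrm{diag}(1,\dots,k)$.

Apply Lemma 4 with $t=N^{-4}$, after shifting the variables by the $\mu_l$. With probability at least $1-CN^{-2}$, both polynomials have tame reciprocals at the observed data. On the same event we may assume $\|g_l+\mu_l\|^2\le9N$ for the $3h$ paths used.

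Put $\tilde P_i=Q_1P_iQ_2$. Then $\|\tilde P_i\|$ and $\|\tilde P_1^{-1}\|$ are tame. If $z_i$ are the eigenvalues of $\tilde P_1^{-1}\tilde P_2$, the discriminant equals $(\det\tilde P_1)^{2k-2}\prod_{i<j}(z_i-z_j)^2$. So every $|z_i-z_j|^{-1}$ is tame. The spectral projectors

$$\prod_{j\ne i}\frac{\tilde P_1^{-1}\tilde P_2-z_jI}{z_i-z_j}$$

therefore have tame norms. Let $\tilde V$ be the eigenvector matrix with unit columns. The row norms of $\tilde V^{-1}$ equal the norms of these projectors, so $\|\tilde V^{-1}\|$ is tame.

The algorithm's matrix $V$ equals $Q_2\tilde V$ up to scaling and ordering of columns. Thus $F$ is diagonally similar to $\tilde V^{-1}\tilde P_1^{-1}\tilde P_3\tilde V$. In particular, the minimum in step 3 of Sec. IV-A is tame.

*Step 3: property (a).* Let $v_{ij}$ be the variance of $F_{ij}$ given $P_1,P_2$. The real or the imaginary part of $F_{ij}$ is Gaussian with variance at least $v_{ij}/2$. So $v_{ij}\le N^8|F_{ij}|^2$ for all $i,j$, except with probability $CN^{-2}$.

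The blocks of $\mathcal G(g)$ are independent, so $E\{\mathcal G(g)V\Delta^2V^H\mathcal G(g)^H\}=\Phi(B)$ for a fresh $g$. Therefore

$$\mathrm{tr}(A\Phi(B))=\sum_{i,j}v_{ij}d_j^2/d_i^2,$$

which is tame. This gives (a) when $C_0$ is large.

*Step 4: property (b).* Each diagonal block of $V\Delta^2V^H$ is at most $B$. Fischer's inequality gives $\det(V\Delta^2V^H)\le(\det B)^h$, and hence

$$\det A\,(\det B)^h\,|\det P_1|^2\ge1.$$

For any admissible $(A',B')$, the arithmetic-geometric mean inequality and Lemma 2 give

$$\det A'\,(\det B')^h\,|\det P_1|^2\le\Big(\frac1k\sum_{l\le h}\|g_l+\mu_l\|^2\Big)^k\le N^{2k}.$$

The left side of (12) is thus at least $kL-2k\ln N$. □

### 2) One round

**Lemma 6.** Let $H_l=\Gamma_l+O_l$, $l\le m_0$, be $k\times b$ matrices. Suppose the $O_l$ are fixed, and the $\Gamma_l$ are i.i.d. and linear in standard Gaussian vectors. Put $S_1=m_0^{-1}\sum H_lH_l^H$ and $S_2=m_0^{-1}\sum H_l^HH_l$. If $ES_1\preceq I$ and $ES_2\preceq2hI$, then with probability at least $1-N^{-2}$,

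$$\|S_1-ES_1\|\le\epsilon,\qquad\|S_2-ES_2\|\le\epsilon h.$$

*Proof.* For $N\ge N_0$ we have $m_0\le N^8$ and $\epsilon\ge N^{-4}$. The hypotheses bound the Gaussian parts and the fixed parts separately.

By (F2), $P(\|\Gamma_l\|^2>t)\le2Ne^{-t/(4h)}$. Replace $\Gamma_l$ by zero when $\|\Gamma_l\|^2>L=100h\ln N$. With probability at least $1-N^{-3}$ this changes no sample. It changes $E\Gamma_l\Gamma_l^H$ and $E\Gamma_l^H\Gamma_l$ by at most $\epsilon/6$.

The truncated matrices $\Gamma_l\Gamma_l^H$ and $h^{-1}\Gamma_l^H\Gamma_l$ have norm at most $L$ and second moment at most $2LI$. By (F3), their averages are within $\epsilon/3$ of their means, except with probability $4Ne^{-cm_0\epsilon^2/L}$.

The cross terms $m_0^{-1}\sum\Gamma_lO_l^H$ and $m_0^{-1}\sum\Gamma_l^HO_l$ are Gaussian and satisfy (F2) with $v=2h/m_0$. For the first, this follows from

$$\sum_lE\{\Gamma_lO_l^HO_l\Gamma_l^H\}=E\Big\{\Gamma_1\Big(\sum_lO_l^HO_l\Big)\Gamma_1^H\Big\}\preceq2hm_0I,\qquad\sum_lO_lE\{\Gamma_l^H\Gamma_l\}O_l^H\preceq2hm_0I.$$

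For the second, replace all matrices by their adjoints. Both cross terms have norm at most $\epsilon/4$, except with probability $4Ne^{-cm_0\epsilon^2/h}$. The choice of $m_0$ completes the proof. □

We use Thompson's metric on positive definite matrices,

$$d(P,P')=\min\{t\ge0:e^{-t}P\preceq P'\preceq e^tP\}.$$

It is complete and invariant under congruence and inversion. It does not increase under $P\mapsto P_0+\mathcal L(P)$ when $P_0\succ0$ and $\mathcal L$ is a positive linear map. By the Löwner–Heinz inequality, $d(P^a,P'^a)\le a\,d(P,P')$ for $0<a\le1$. Hence $\hat{\mathsf A}$ in (4) is nonexpansive, and $\hat{\mathsf B}$ contracts by the factor $1/(1+\eta)$.

**Lemma 7.** Suppose a round starts with parameter $r$ and a pair having $\mathcal I(r,s)$. Conditionally on earlier rounds, the following hold with probability at least $1-N^{-2}$.

(i) The new pair has $\mathcal I((r+\delta)/2,\ s-2\sigma k)$.

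(ii) Its two matrices are within distance $(r+\delta)/8$ of those of an admissible pair $(A_*,B_*)$ with $\mathrm{tr}(A_*\Phi(B_*))\ge s-\sigma k-4\delta k$.

*Proof.* Admissibility, $\mathcal I$ and $d$ are unchanged by a change of coordinates. So replace $H(\cdot)$ by $A^{1/2}H(\cdot)B^{1/2}$ and assume $A=I$, $B=I$.

Let $\bar\Phi$ and $\bar\Phi^\dagger$ be the conditional means of $\hat\Phi$ and $\hat\Phi^\dagger$. Then

$$\bar\Phi(B')=\Phi(B')+\frac1{m_0}\sum_lG(\mu_l)B'G(\mu_l)^H.$$

By Lemma 2 and (11), every admissible pair satisfies

$$\mathrm{tr}(A'\bar\Phi(B'))\le\mathrm{tr}(A'\Phi(B'))+4\delta k\le2k. \tag{13}$$

In particular, (a) gives $\mathrm{tr}\,\bar\Phi(I)\le2ke^r$.

*Step 1: the population fixed point.* By the contraction principle, there is a pair with

$$A_*^{-1}=e^{-R}I+\bar\Phi(B_*),\qquad B_*^{-(1+\eta)}=I+h^{-1}\bar\Phi^\dagger(A_*). \tag{14}$$

It is admissible, and it does not depend on the vectors $g_l$ of this round.

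Write $A_*=e^Re^{-Y}$ and $B_*=e^{-W}$ with $Y,W\succeq0$. Since $\|\bar\Phi^\dagger(A_*)\|\le2ke^{R+r}$, we have $\|W\|\le R+r+\ln(3k)\le3R$. Thus $\eta\|W\|\le\sigma$, and (14) yields

$$A_*^{1/2}\bar\Phi(B_*)A_*^{1/2}=I-e^{-Y}\preceq I,\qquad B_*^{1/2}\bar\Phi^\dagger(A_*)B_*^{1/2}=h(e^{\eta W}-e^{-W})\preceq he^\sigma I. \tag{15}$$

*Step 2: its trace is large.* Put $s_*=\mathrm{tr}(A_*\bar\Phi(B_*))\le k$. Let $(y_i,u_i)$ and $(w_j,v_j)$ be orthonormal eigenpairs of $Y$ and $W$. Define

$$c_{ij}=e^{R-y_i-w_j}\,u_i^H\bar\Phi(v_jv_j^H)u_i\ge0.$$

These numbers sum to $s_*$. By (15), their row sums are $1-e^{-y_i}$ and their column sums are at least $h(1-e^{-w_j})$. Since $te^{-t}\le1/2$ and $hb=k$,

$$\sum c_{ij}(y_i+w_j)\ge\mathrm{tr}Y+h\,\mathrm{tr}W-k.$$

On the other hand, $t\le e^t$ gives

$$\sum c_{ij}(y_i+w_j-R-r)\le e^{-r}\mathrm{tr}\,\bar\Phi(I)\le2k.$$

Property (b) with $L=R$ states that $\mathrm{tr}Y+h\,\mathrm{tr}W\ge sR-(r+2)k$. Combining the three inequalities,

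$$s_*\ge s-(2r+5)k/R=s-\sigma k. \tag{16}$$

*Step 3: it satisfies (b) with $r=0$.* For this step, change coordinates so that $A_*=I$ and $B_*=I$. Let $(e^Le^{-Y'},e^{-W'})$ be admissible, with $Y',W'\succeq0$. In the eigenbases of $Y'$ and $W'$, put $c'_{ij}=u_i'^H\bar\Phi(v_j'v_j'^H)u_i'$.

By (15), the row sums of $c'$ are at most one, its column sums are at most $he^\sigma$, and its total is $s_*$. By (13) and $e^t\ge t$,

$$2k\ge\sum c'_{ij}e^{L-y_i'-w_j'}\ge s_*L-e^\sigma(\mathrm{tr}Y'+h\,\mathrm{tr}W').$$

Since $e^{-\sigma}s_*\ge s-2\sigma k$, the pair $(A_*,B_*)$ has $\mathcal I(0,s-2\sigma k)$.

*Step 4: the computed pair is close to it.* By (15), Lemma 6 applies to $A_*^{1/2}H_lB_*^{1/2}$. On its event, (14) and $B_*^{-1}\preceq B_*^{-(1+\eta)}$ give

$$d(\hat{\mathsf A}(B_*),A_*)\le2\epsilon,\qquad d(\hat{\mathsf B}(A_*),B_*)\le2\epsilon.$$

Let $d_t$ be the distance of the $t$th iterate from $B_*$. Then $d_0=\|W\|\le1/\eta$ and $d_{t+1}\le d_t/(1+\eta)+4\epsilon$. The prescribed number of iterations gives $d(\hat B,B_*)\le9\epsilon/\eta$. Therefore both $d(\hat A,A_*)$ and $d(\hat B,B_*)$ are at most

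$$\rho=\frac{11\epsilon}\eta=\frac{\delta(2r+5)}{40}\le\frac{r+\delta}8.$$

Together with (13) and (16), this proves (ii).

*Step 5: transferring the invariant.* We have $\Phi(\hat B)\preceq e^\rho A_*^{-1}\preceq e^{2\rho}\hat A^{-1}$, which gives (a).

For (b), let $(A',B')$ be admissible with $A'\preceq e^L\hat A$ and $B'\preceq\hat B$. Then $(e^\rho A',e^{-\rho}B')$ is admissible and is bounded by $(e^{L+2\rho}A_*,B_*)$. Apply Step 3 to this pair. The resulting left side of (12) exceeds the one for $(A',B')$ and $(\hat A,\hat B)$ by at most $4\rho k$. So $(\hat A,\hat B)$ has $\mathcal I(4\rho,s-2\sigma k)$, which proves (i). □

*Proof of Theorem 2.* Apply Lemma 5, and then Lemma 7 in each round. Including (11), the total failure probability is at most $me^{-cN}+(C+J)N^{-2}\le1/N$.

After $J$ rounds, $r\le\delta+2^{-J}r_0\le2\delta$. By Lemma 7(ii) for the last round, the final pair $(A,B)$ is within distance $\delta/2$ of an admissible pair with

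$$\mathrm{tr}(A_*\Phi(B_*))\ge(1-2J\sigma-4\delta)k=(1-6\delta)k.$$

Thus $(e^{-\delta}A,B)$ is admissible, and Lemma 2 gives $M\preceq T^{-1}$. Finally,

$$\mathrm{tr}(MT)=e^{-\delta}\mathrm{tr}(A\Phi(B))\ge e^{-2\delta}(1-6\delta)k\ge(1-8\delta)k.\qquad\square$$

## APPENDIX C: PROOFS OF THEOREMS 3 AND 4

*Proof of Theorem 3.* The condition $m_1\le\delta N$ implies $n\ge2/\delta^2$ and $\delta\ge1/N$.

Given $\Theta$, the matrix $\Theta^\top X_{\mathcal P}$ has row covariance $\Theta^\top\Sigma_{\mathcal{PP}}\Theta$. Diagonalize $\Sigma_{\mathcal{PP}}$ and apply (F4) with $\Lambda=m_1/K$. Except with probability $e^{-m}\le1/N$, all eigenvalues of this row covariance lie in $(1\pm\delta/3)\,\mathrm{tr}\Sigma_{\mathcal{PP}}$.

Put $\gamma=(1-\delta/3)\,\mathrm{tr}\Sigma_{\mathcal{PP}}$. Theorem 2 applies with $\gamma T$ in place of $T$. On its event, $\gamma T^{1/2}MT^{1/2}$ has eigenvalues in $[0,1]$ and trace at least $(1-10\delta)N$.

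Let $M'=M^{1/2}\Pi M^{1/2}$. Then $0\preceq M'\preceq M$ and $\mathrm{rank}(M-M')\le m_1\le\delta N$. So the eigenvalues $\lambda_t$ of $\gamma T^{1/2}M'T^{1/2}$ satisfy the bounds in (8).

Gaussian conditioning gives

$$X_{\mathcal Q}=\Sigma_{\mathcal{QP}}\Sigma_{\mathcal{PP}}^{-1}X_{\mathcal P}+(\Omega_{\mathcal{QQ}})^{-1/2}\,\Gamma\,T^{1/2},$$

where $\Gamma$ is standard Gaussian and independent of $(X_{\mathcal P},\Theta)$. Since $X_{\mathcal P}M'=0$, the first term drops out of (6). Rotating $\Gamma$ into an eigenbasis of $T^{1/2}M'T^{1/2}$ gives (8). □

*Proof of Theorem 4.* The retained columns satisfy (1) and (A1). Put $N_*=nq_*$. For large $C_1$ we have $N_*\ge N_0$ and $m_1\le\min\{p/3,N_*/22\}$. So Theorem 3 applies to all three pilot sets, except with probability $6/N_*$. Fix one of them.

The matrix $\Omega_{\mathcal{QQ}}$ inherits (A2) and (A3), and the selector is invariant to scale. We may therefore assume that $\hat S=\sum w_t\xi_t\xi_t^\top$, with $\sum w_t=1$ and $w_t\le2/N_*$, and that $\mathrm{Cov}(\xi_t)$ has eigenvalues in $[1,K]$.

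*Sparse eigenvalues.* Take $C_2$ large. By (F4) and a union bound, with probability at least $1-1/(6p)$, every principal submatrix of $\hat S$ of size at most $400K^3/\kappa^2$ has eigenvalues in $[1/2,2K]$.

*The oracle fit.* Fix $i$, and let $\mathcal S_0$ be its neighborhood in $\mathcal Q$. The true regression coefficients are $\beta_j=-\Omega_{ij}/\Omega_{ii}$. They satisfy $\|\beta\|^2\le K$, and $|\beta_j|\ge\kappa/\sqrt K$ on $\mathcal S_0$. Hence $|\mathcal S_0|\le K^2/\kappa^2$.

Let $\beta^o$ be the least squares fit on $\mathcal S_0$. Write $\nabla_j(\beta')=[\hat S\beta']_j-\hat S_{ji}$, with $\beta'_i=0$.

Condition on all coordinates of the $\xi_t$ other than the $i$th. The weighted regression noise is then Gaussian with covariance at most $(2K/N_*)I$. Suppose the sparse eigenvalue bounds hold for the conditioned coordinates. Then $\beta_j^o-\beta_j$ and $\nabla_j(\beta^o)$, for $j\ne i$, are zero-mean Gaussian with variance at most $4K^2/N_*$. Outside a further event of probability $1/(6p)$, for all $i$ and $j$,

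$$|\beta_j^o-\beta_j|,\ |\nabla_j(\beta^o)|\ \le\ CK\sqrt{\frac{\ln p}{N_*}}\ \le\ \frac\kappa{184K^2}. \tag{17}$$

In particular, $|\beta_j^o|\ge\kappa/(2\sqrt K)$ on $\mathcal S_0$.

*The search.* Each move lowers $\mathrm{RSS}(\mathcal S)+\frac32\omega|\mathcal S|$ by at least $\omega/2$, starting from $\hat S_{ii}$. So the search stops within $1024K^3/\kappa^2$ moves, and $|\mathcal S|\le342K^3/\kappa^2$ throughout. Let $\hat\beta$ be the final fit, and put $\zeta=\hat\beta-\beta^o$.

If $j\in\mathcal S_0\setminus\mathcal S$, adding $j$ would lower RSS by at least $\nabla_j(\hat\beta)^2/\hat S_{jj}$. Hence

$$|\nabla_j(\hat\beta)|\le\sqrt{4K\omega}\le\frac{\kappa}{8\sqrt K}\le\frac{|\zeta_j|}4.$$

If $j\in\mathcal S\setminus\mathcal S_0$, deleting $j$ would raise RSS by at most $\hat\beta_j^2\hat S_{jj}$. Hence $|\zeta_j|\ge\sqrt{\omega/(2K)}\ge\kappa/(46K^2)$. By (17), $|\nabla_j(\beta^o)|\le|\zeta_j|/4$.

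The normal equations give $\nabla(\hat\beta)=0$ on $\mathcal S$ and $\nabla(\beta^o)=0$ on $\mathcal S_0$. Therefore

$$\tfrac12\|\zeta\|^2\le\zeta^\top\hat S\zeta=\sum_{j\in\mathcal S_0\setminus\mathcal S}\zeta_j\nabla_j(\hat\beta)-\sum_{j\in\mathcal S\setminus\mathcal S_0}\zeta_j\nabla_j(\beta^o)\le\tfrac14\|\zeta\|^2.$$

Thus $\hat\beta=\beta^o$, whose support is $\mathcal S_0$, and (17) gives (9). A union bound over the three pilot sets completes the proof. □

## APPENDIX D: PROOF OF THEOREM 5

Choose a pair $\{i,j\}$ uniformly at random, and put $\Omega=I+\kappa(e_ie_j^\top+e_je_i^\top)$. Then (A2) and (A3) hold. The Kullback–Leibler divergence of $\mathcal N(0,\Sigma)$ from $\mathcal N(0,I)$ is

$$\frac{\kappa^2}{1-\kappa^2}+\frac12\ln(1-\kappa^2)\le\kappa^2.$$

By Fano's inequality, any randomized rule based on $\nu$ independent $\mathcal N(0,\Sigma)$ vectors has average error at least

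$$1-\frac{\nu\kappa^2+\ln2}{\ln\binom p2}. \tag{18}$$

If $q\le p$, take $T=I$ and $\nu=nq$.

Now suppose $q>p$. Let $Y(t)\in\mathbb R^{p\times p}$ and $W(t)\in\mathbb R^{p\times(q-p)}$, $t\in\mathbb Z$, have mutually independent $\mathcal N(0,\Sigma)$ columns. For matrices $L_\tau\in\mathbb R^{p\times(q-p)}$ and $\varepsilon>0$, define

$$Z(t)=\Big[\,Y(t),\quad\sum_{\tau=0}^{n-1}Y(t-\tau)L_\tau+\varepsilon W(t)\Big].$$

For each fixed $(L_\tau)$, this moving average satisfies (1) and (A1).

Put an independent standard Gaussian prior on the entries of the $L_\tau$. Let $\mathcal Y=[Y(t-\tau)]_{0\le t,\tau<n}$, an $np\times np$ matrix. Its determinant is a nonzero polynomial in the entries of the $Y(t)$: take $Y(0)=I$ and all other $Y(t)=0$. So $\mathcal Y$ is nonsingular almost surely.

Condition on $(Y(t))_{|t|<n}$, and stack each of the last $q-p$ columns of $Z(t)$ over $t=0,\dots,n-1$. The resulting vectors are independent, with law

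$$\mathcal N\big(0,\ \mathcal Y\mathcal Y^\top+\varepsilon^2I_n\otimes\Sigma\big).$$

As $\varepsilon\to0$, this law converges in total variation to $\mathcal N(0,\mathcal Y\mathcal Y^\top)$, which does not involve $\Sigma$.

By dominated convergence, for each of the finitely many $\Sigma$, the law of the data converges in total variation. The limit can be simulated from the $(2n-1)p$ columns of $(Y(t))_{|t|<n}$ without knowing $\Sigma$. So the limiting Bayes error of any estimator is at least (18) with $\nu=2np$. The worst-case error is at least the Bayes error for every $\varepsilon$, which proves (10). □
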